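# Matching the Likelihood of the Best Gaussian Mixture on Arbitrary Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study maximum-likelihood fitting of Gaussian mixtures when nothing is assumed about the data. The components may have different unknown covariances, each of condition number at most $\kappa$. For every fixed $r$, we give a polynomial-time improper learner whose log loss exceeds that of the best $k$-component mixture by at most $\mathrm{poly}(\kappa,r)\,k^{1/r}$, independently of the dimension $d$. In time $d^{\mathrm{poly}(\kappa,\log(k/\varepsilon))}$ the excess can be reduced to $\varepsilon$. A statistical query lower bound shows that both the polynomial loss in $k$ and the quasi-polynomial time are needed in that model.

## 1 Introduction

Fitting a Gaussian mixture is the task of choosing weights, means and covariances that give the data high likelihood. The objective makes sense for any source, since the negative log-likelihood is a code length. In practice it is routinely applied to data that no Gaussian mixture could have generated.

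Algorithmic theory mostly assumes that the data does come from a mixture, perhaps with a small fraction of corruptions. Arora and Kannan [AK05] formalized the problem of fitting a mixture to unstructured data. They gave an approximation algorithm for spherical components of equal variance and left general shapes open. Even for spherical components, finding the best mixture is NP-hard [TD18].

This hardness does not apply to an *improper* learner, which may output any density that predicts fresh data as well as the best mixture. The natural measure of error is then additive. The log loss is typically of order $d$, so a $1+\varepsilon$ approximation to it can lose a factor $e^{\Omega(\varepsilon d)}$ in the likelihood of each example. We ask whether an efficient learner can have additive error that does not grow with $d$.

**Main results.** We answer this question for components of bounded condition number, with no assumption on the data distribution.

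1. For every fixed $r$, a polynomial-time algorithm has excess log loss at most $\mathrm{poly}(\kappa,r)\,k^{1/r}$. One output satisfies this bound for all $k$ simultaneously. We know of no earlier dimension-free guarantee, even for two components with different covariances.
2. Excess loss $\varepsilon$ is achievable in time $d^{\mathrm{poly}(\kappa,\log(k/\varepsilon))}$. For fixed $k$ and $\kappa$ this is an additive polynomial-time approximation scheme.
3. For statistical query algorithms, excess loss $k^{o(1)}$ is impossible with polynomial complexity. Constant excess loss requires complexity $d^{\Omega(\log k/\log\log k)}$, even against identity covariances.

**Structure of this paper.** Section 2 defines the problem and states the theorems. Section 3 reduces both upper bounds to a search problem about a single Gaussian. Section 4 describes a convex relaxation for that problem, and Section 5 analyzes it. The lower bound and auxiliary facts are in the appendices.

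### 1.1 Previous work

For data drawn from a mixture, learning takes polynomial time for fixed $k$ [MV10, BS10], also under a small amount of corruption [BDJ+22]. Chen, Kontonis and Shah [CKS24] learn a sampler for well-conditioned mixtures with bounded parameters in time $d^{\mathrm{poly}(k/\varepsilon)}$. Do and Dao [DD26] give polynomial-time density estimation for identity covariances. Tradeoffs between time $d^{O(r)}$ and separation $k^{O(1/r)}$ appear in [HL18, KSS18, DKS18]. These guarantees say nothing about data that is far from every mixture.

For arbitrary data, coresets [LFKF18] and algorithms for the hard-assignment likelihood [BBB16] give multiplicative approximations. Li and Barron [LB99] obtain additive guarantees by adding components greedily, but each step is a nonconvex search. Our outer loop is their greedy method, combined with Lindsay's optimality condition [Lin83].

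Gao, Shan, Srinivas and Vijayaraghavan study the related problem of covering an arbitrary distribution by a set of small volume. They compete with balls up to a volume factor $\exp(\tilde O(\sqrt d))$ [GSSV25a]. For ellipsoids of axis ratio $\beta$ their factor is $O(\beta)^{\eta d}$, with miscoverage inflated by $O(1/\eta)$ [GSSV25b]. Log loss has the further difficulty that a small fraction of badly predicted points cannot be discarded.

Our relaxation uses a technique of Hazan and Ma [HM16] from dictionary learning, related to that of Barak and Moitra [BM16]. A degree-$p$ sum-of-squares relaxation of the convex hull of $n$ unknown vectors loses only about $n^{1/p}$ in width, and it can be used for compression without rounding. We measure coding cost by Shtarkov's integral [Sht87]. Its relation to Gaussian width is known for location families [Mou23]; see also [Eld18]. Unknown covariances require an additional constraint and a different argument.

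## 2 A formal setting for agnostic likelihood maximization

The setting has three ingredients.

1. An unknown, arbitrary distribution $\mathcal D$ on $\mathbb R^d$, from which we draw independent samples.
2. A class $\mathcal G$ of components, with parameters $\kappa,R\ge4$. It contains the densities $N(c,\Sigma)$ for which $\|c\|\le R$, the eigenvalues of $\Sigma$ lie in $[R^{-2},R^2]$, and their ratios are at most $\kappa$. We write $\mathcal G_k$ for the mixtures of at most $k$ members of $\mathcal G$.
3. The output, a program that evaluates a *subdensity*: a function $q\ge0$ with $\int q\le1$. Normalizing $q$ can only decrease its log loss.

**Definition 2.1.** The *excess loss* of $q$ is
$$\operatorname{exc}_k(q)=\sup_{f\in\mathcal G_k}\ \mathbb E_{x\sim\mathcal D}\log\frac{f(x)}{q(x)} .$$

We work in the real-number model and treat explicit convex programs as solvable exactly in polynomial time. Time bounds include sampling and evaluating the output at a point. They depend on $R$ only through $\log R$, so the components may have very different scales.

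**Theorem 2.2.** For every integer $r\ge1$, there is an algorithm with running time $(d\kappa\log R)^{O(r)}$ that, with probability at least $0.99$, outputs $q$ satisfying
$$\operatorname{exc}_k(q)\le(\kappa r)^{O(1)}k^{1/r}\qquad\text{for all }k\ge1 .$$

**Theorem 2.3.** For every $k\ge1$ and $\varepsilon\in(0,1/2]$, there is an algorithm with running time $(d\log R)^{\mathrm{poly}(\kappa,\log(k/\varepsilon))}$ that, with probability at least $0.99$, outputs $q$ with $\operatorname{exc}_k(q)\le\varepsilon$.

A statistical query algorithm accesses $\mathcal D$ only through expectations of $[-1,1]$-valued functions, reported up to an additive tolerance.

**Theorem 2.4.** Fix $k,r$ with $k^{1/r}/7-\log k-4>0$, and let $d$ be large. Suppose a statistical query algorithm has, for every $\mathcal D$ and with probability $2/3$, excess loss at most $k^{1/r}/7-\log k-4$ against mixtures of $k$ identity-covariance Gaussians with means of norm at most $\sqrt k$. Then it makes $2^{d^{\Omega(1)}}$ queries or uses tolerance $O_{k,r}(d^{-r/8})$.

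The proof is in Appendix B. Taking $r=\lfloor\log k/(2\log\log k)\rfloor$ gives the claim about constant excess loss in the introduction.

**Notation.** Logarithms are natural, and $\|X\|_s$ is the $L^s$ norm of a random variable. Let $N=d\kappa\log(R/\varepsilon)$, where $\varepsilon=1/2$ in Theorem 2.2. Let $q_0$ be the centered Gaussian density with covariance $4R^2I$. The inequality $\|x\|^2\le2\|x-c\|^2+2R^2$ shows that every $f\in\mathcal G$ with mean $c$ and precision $M=\Sigma^{-1}$ satisfies
$$\log\frac{f(x)}{q_0(x)}\le3d\log R-\tfrac14(x-c)^\top M(x-c).\tag{2.1}$$

For two Gaussians, let $\operatorname{dist}(f,f')^2=\|M-M'\|_F^2+\|c-c'\|^2$. Recall that $2\,\mathrm{KL}(f\|f')$ is $(c-c')^\top M'(c-c')$ plus a Bregman divergence of $-\log\det$. Thus, if both precisions have spectrum in $[1/(2\kappa),2\kappa]$,
$$\frac{\operatorname{dist}(f,f')^2}{16\kappa^2}\le\mathrm{KL}(f\|f')\le\kappa^2\operatorname{dist}(f,f')^2 .\tag{2.2}$$

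## 3 Greedy mixing: from one Gaussian to many

### 3.1 Warm up: the optimality condition

If $\mathbb E_{\mathcal D}[f/q]\le1$ for all $f\in\mathcal G$, then Jensen's inequality gives $\operatorname{exc}_k(q)\le0$ for all $k$. If some $f$ violates this condition, mixing it into $q$ improves the likelihood. We relax this in two ways: the ratio is capped, and the function mixed in need not be Gaussian.

A *generator* is a randomized procedure that maps any subdensity $q\ge(\varepsilon/4)q_0$ to a subdensity $g$. It *enforces* a property, with cap $\bar m\ge2$ and probability $\zeta$, if for every such $q$ lacking the property,
$$\mathbb E_{\mathcal D}\min(g/q,\bar m)\ge1+2\varepsilon\tag{3.1}$$
holds with probability at least $\zeta$.

> **Algorithm 1: greedy mixing**
>
> Start with $q=q_0$. Repeat at most $\lceil16N\bar m^2/\varepsilon^2\rceil$ times, then return $q$.
>
> 1. Run the generator $\tilde O(1/\zeta)$ times. For each output, estimate $\mathbb E\min(g/q,\bar m)$ to within $\varepsilon/2$ on fresh samples.
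> 2. If no estimate is at least $1+3\varepsilon/2$, return $q$.
> 3. Otherwise take such a $g$. With $g'=(1-\varepsilon/4)g+(\varepsilon/4)q_0$ and $\eta=\varepsilon/(4\bar m^2)$, replace $q$ by $(1-\eta)q+\eta g'$.

**Lemma 3.1.** Algorithm 1 uses $\mathrm{poly}(N,\bar m,1/\varepsilon,1/\zeta)$ samples and generator calls. It returns a subdensity $q\ge(\varepsilon/4)q_0$. With probability at least $0.99$, either $q$ has the enforced property or $\operatorname{exc}_k(q)\le0$ for all $k$.

*Proof.* Each update preserves $\int q\le1$ and $q\ge(\varepsilon/4)q_0$. By Hoeffding's inequality and a union bound, we may assume that all estimates are accurate and that some call satisfies (3.1) whenever the property fails. So the algorithm stops early only if the property holds.

In an update, $X=\min(g'/q,\bar m)$ has mean at least $(1-\varepsilon/4)(1+\varepsilon)\ge1+\varepsilon/2$. The expected log-likelihood increases by at least
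$$\mathbb E\log(1+\eta(X-1))\ge\eta\varepsilon/2-\eta^2\bar m^2=\varepsilon^2/(16\bar m^2).$$
If all rounds are used, then $\mathbb E\log(q/q_0)\ge N$, and (2.1) gives $\operatorname{exc}_k(q)\le0$. ∎

For our generators, $g(x)$ requires the value of $q$ only at the same point $x$. The output can therefore be evaluated in one pass over the updates.

### 3.2 Covering or locating a Gaussian

Say that $f^*$ is *$\Lambda$-close* to a Gaussian $\hat f$ if, in affine coordinates that make $\hat f$ standard, the precision and mean of $f^*$ satisfy
$$\|M-I\|_F\le\Lambda,\qquad\|c\|\le\Lambda,\qquad M\succeq I/\Lambda .$$

Our main technical result concerns the points where an unknown Gaussian exceeds a known threshold $\tau$. Either most of them can be covered cheaply, or the Gaussian can be located.

**Theorem 3.2.** There is an absolute integer constant $C$ with the following property. Let $p\ge C$ be even, let $\gamma\in(0,1/2]$, and set
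$$\rho_*=(\kappa p\,\gamma^{-1/p})^C,\qquad\Lambda=\rho_*^3 .$$
Given an evaluator for a function $\tau\ge e^{-N}q_0$, an algorithm running in time $N^{O(p)}\mathrm{poly}(1/\gamma)$ outputs a Gaussian $\hat f$ and a membership test for a set $Z$ with $\int_Z\tau\le\gamma$.

For each fixed $f^*\in\mathcal G$, let $\mathcal I=\{f^*\ge\tau\}$. With probability at least $\gamma N^{-O(p)}$, one of the following holds:

- **(a)** $\mathcal D(\mathcal I\setminus Z)\le\gamma$.
- **(b)** $f^*$ is $\Lambda$-close to $\hat f$, and $\mathcal D\big(\mathcal I\setminus(Z\cup\{e^\Lambda\hat f\ge\tau\})\big)\le\gamma$.

The proof is in Section 5.4. Since $p\gamma^{-1/p}\ge p+\log(1/\gamma)$, we have $e^\Lambda\ge e^{\rho_*}\ge4/\gamma$.

### 3.3 Dimension-free excess loss

*Proof of Theorem 2.2.* Take $p=6Cr$, so that $\Lambda=A\gamma^{-1/(2r)}$ with $A=(\kappa p)^{3C}$. We enforce the property
$$\mathcal D\big(\log(f/q)\ge2A\gamma^{-1/(2r)}\big)<2\gamma\quad\text{for all }f\in\mathcal G,\ \gamma\in\{\tfrac12,\tfrac14,\dots\}.\tag{3.2}$$
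By (2.1), $\log(f/q)\le N$ everywhere. Hence only values $\gamma\ge N^{-2r}$ can violate (3.2).

The generator picks one of these values at random, applies Theorem 3.2 with $\tau=e^{2\Lambda}q$, and returns the subdensity
$$g=\tfrac12(\tau\mathbf 1_Z+\hat f).$$
Suppose $f^*$ violates (3.2) at the chosen $\gamma$, so $\mathcal D(\mathcal I)\ge2\gamma$. In both cases (a) and (b), we have $g\ge\frac12e^\Lambda q\ge(2/\gamma)q$ on a set of probability at least $\gamma$. Thus $\mathbb E\min(g/q,2/\gamma)\ge2$. The generator enforces (3.2) with cap $2N^{2r}$ and probability $N^{-O(r)}$.

Now suppose that (3.2) holds, and let $X_f=(\log(f/q))_+$. Summing over $\gamma=2^{-i}$ gives
$$\mathbb EX_f^r\le(2A)^r\Big(\sqrt2+\sum_{i\ge1}2^{(i+1)/2}\,2^{1-i}\Big)\le(18A)^r.\tag{3.3}$$
For a mixture $f$ of $f_1,\dots,f_k$, it follows that
$$\mathbb E\log(f/q)\le\mathbb E\max_iX_{f_i}\le\Big(\sum_i\mathbb EX_{f_i}^r\Big)^{1/r}\le18Ak^{1/r}.$$
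Lemma 3.1 completes the proof. ∎

### 3.4 Arbitrarily small excess loss

Once a Gaussian is located, its truncated likelihood ratio has a polynomial upper bound with almost the same integral. The following lemma is proved in Appendix A.

**Lemma 3.3.** Let $\Lambda\ge2$, and let $f^*$ be $\Lambda$-close to $\hat f$. There is a sum-of-squares polynomial $P$ of degree $\mathrm{poly}(\Lambda)$ with
$$P\hat f\ge\min(f^*,e^{2\Lambda}\hat f)\ \text{ everywhere},\qquad\int P\hat f\le1+8e^{-\Lambda}.$$

*Proof of Theorem 2.3.* It suffices to obtain excess $10\varepsilon$ for $\varepsilon\le1/8$. Let $A$ be the constant above for $r=2$, and let $m=(26Ak/\varepsilon)^2$. We give a second generator, which enforces
$$\mathbb E\min(f/q,m)\le1+8\varepsilon\qquad\text{for all }f\in\mathcal G.\tag{3.4}$$

Apply Theorem 3.2 with $\tau=\varepsilon q$, $\gamma=\varepsilon^2/m$, and the least even $p\ge\max(C,\log(1/\gamma))$. Then $\Lambda=\mathrm{poly}(\kappa,\log(k/\varepsilon))$. Consider the sum-of-squares polynomials $P$ of the degree in Lemma 3.3 with $\int P\hat f\le1+\varepsilon$, and set
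$$g_P=mq\mathbf 1_Z+P\hat f,\qquad\text{so that }\int g_P\le1+2\varepsilon.$$
In the orthonormal Hermite basis of $\hat f$, these polynomials are represented by the positive semidefinite matrices of trace at most $1+\varepsilon$. The objective $\mathbb E\min(g_P/q,m)$ is concave. The generator maximizes it to within $\varepsilon$, using Lemma C.1, and returns $g_P/(1+2\varepsilon)$.

Suppose $f^*$ violates (3.4) and the search succeeds. In case (a), consider $P=0$. In case (b), consider the polynomial of Lemma 3.3, which is feasible because $8e^{-\Lambda}\le\varepsilon$. We have $g_P\ge\min(f^*,mq)$ on $Z$. In case (b), this also holds wherever $e^\Lambda\hat f\ge\tau$, since there $mq\le e^{2\Lambda}\hat f$.

The remaining points of $\mathcal I$ have probability at most $\gamma\le\varepsilon/m$, and outside $\mathcal I$ we have $f^*/q<\varepsilon$. The optimum is therefore at least $1+6\varepsilon$. The returned subdensity has value at least $(1+5\varepsilon)/(1+2\varepsilon)\ge1+2\varepsilon$, as required.

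Run Algorithm 1, choosing between the two generators at random and using the larger cap. This takes time $N^{\mathrm{poly}(\Lambda)}$. By Lemma 3.1, we may assume both (3.4) and (3.3) with $r=2$.

Let $f=\sum_iw_if_i\in\mathcal G_k$ and $\mathcal B=\{\max_if_i/q>m\}$. By (3.4), $\mathcal D(\mathcal B)\le2k/m$. Off $\mathcal B$,
$$\log(f/q)\le\sum_iw_i\min(f_i/q,m)-1.$$
On $\mathcal B$, bound $\log(f/q)$ by $\max_iX_{f_i}$ and apply Cauchy–Schwarz. Altogether,
$$\mathbb E\log(f/q)\le8\varepsilon+\frac{2k}m+18A\sqrt k\sqrt{\frac{2k}m}\le10\varepsilon.\qquad∎$$

## 4 A convex relaxation for unknown Gaussians

The algorithm of Theorem 3.2 works in rounds. A round starts from a base Gaussian $f_0$ that is within distance $\rho\ge\rho_*$ of $f^*$. It either covers most of $\mathcal I$, or has a noticeable chance of finding a new base within distance $\rho^{0.9}$.

### 4.1 The relaxation

Let $f_0$ have precision $M_0$ with spectrum in $[1/\kappa,\kappa]$, and translate its mean to the origin. Let $\mathcal U$ be the Euclidean space of pairs $u=(V,b)$, where $V$ is symmetric, $b\in\mathbb R^d$, and $|u|^2=\|V\|_F^2+\|b\|^2$. Write $f_u$ for the Gaussian with precision $M_u=M_0+V$ and mean $c_u=M_u^{-1}b$. We use the convex domain
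$$\Theta=\{u:\ |u|\le2\kappa\rho,\ \ I/(2\kappa)\preceq M_u\preceq2\kappa I\}.$$
On $\Theta$ we have $\|V\|_{\rm op}\le2\kappa$ and $\|c_u\|\le4\kappa^2\rho$. These are natural parameters, so $\log f_u(x)$ is concave in $u$ and
$$\log f_{u'}(x)=\log f_u(x)+\langle\nabla_u\log f_u(x),u'-u\rangle-\mathrm{KL}(f_u\|f_{u'}).\tag{4.1}$$

We view a tensor $\Gamma\in\mathcal U^{\otimes p}$ also as a matrix on $\mathcal U^{\otimes p/2}$. For $y\in\mathbb R^d$, define the linear map $L_y(V,b)=Vy$. Let $y,y'\in\mathbb R^d$ and $\xi\in\mathcal U$ be independent standard Gaussians. The convex set $\mathcal Q$ consists of all $\Gamma\succeq0$ with $\operatorname{tr}\Gamma\le(2\kappa\rho)^p$ that satisfy
$$\mathbb E\langle\Gamma,\xi^{\otimes p}\rangle\le(2\kappa\rho p)^p,\qquad\mathbb E\langle\Gamma,(L_y^\top y')^{\otimes p}\rangle\le(2\kappa\rho p)^p,\tag{4.2}$$
$$\big\|\mathbb E\,L_y^{\otimes p}\Gamma\big\|_F^2\le(4\kappa^2\rho p)^p.\tag{4.3}$$
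The coefficients are Gaussian moments, computable in time $N^{O(p)}$.

The set $\mathcal Q$ contains $u^{\otimes p}$ for every $u\in\Theta$. Indeed, hypercontractivity gives $\|\langle\xi,u\rangle\|_p\le p|u|$ and $\|y^\top Fy'\|_p\le p\|F\|_F$ for any matrix $F$. Apply the latter to $F=V$ for (4.2), and to $F=V^2$ for (4.3).

A *degree-$p$ pseudo-expectation* $\tilde{\mathbb E}$ is a linear functional on polynomials of degree at most $p$ that maps $1$ to $1$ and squares to nonnegative numbers. We use those in a variable $U\in\mathcal U$ whose moments are bounded in absolute value by $(2\kappa\rho)^p$. With $n=6\rho/\gamma$, define
$$K(\Gamma)=\{u\in\Theta:\ \exists\,\tilde{\mathbb E}\text{ with }\tilde{\mathbb E}U=u\text{ and }\tilde{\mathbb E}U^{\otimes p}\preceq n\Gamma\}.$$
This set is compact and contains $0$. The condition $u\in K(\Gamma)$ is jointly convex in $(u,\Gamma)$.

### 4.2 One round: overview

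Let $\ell_x(u)=\log(f_u(x)/\tau(x))$ and $\Delta_x=\rho^2+(-\ell_x(0))_+$. For a compact set $K\subseteq\Theta$ containing $0$, define the normalized gain
$$\Phi_x(K)=\min\Big\{2,\ \max_{u\in K}\frac{\ell_x(u)-\ell_x(0)}{\Delta_x}\Big\}\in[0,2].$$
By joint convexity, $\Gamma\mapsto\Phi_x(K(\Gamma))$ is concave. Its empirical average is maximized by a single convex program, with one pseudo-expectation per sample.

> **Algorithm 2: one round**
>
> **Inputs:** base $f_0$, radius $\rho$, threshold $\tau$.
>
> 1. Using Lemma C.1, find $\Gamma\in\mathcal Q$ that maximizes $\mathbb E_{\mathcal D}\Phi_x(K(\Gamma))$ to within $1/n$.
> 2. For any $x$, let $u_x$ be the maximizer of $\ell_x$ over $K(\Gamma)$.
> 3. Return the map $x\mapsto u_x$ and the set $Z=\{x:\ell_x(u_x)\ge B\}$, where $B=\rho^{1.7}$.

**Lemma 4.1.** For every $\Gamma\in\mathcal Q$,
$$\log\int\sup_{u\in K(\Gamma)}f_u(x)\,dx\le\rho^{1.6}.$$
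Consequently $\int_Z\tau\le\exp(\rho^{1.6}-B)\le e^{-\rho}$.

**Lemma 4.2.** Suppose Step 1 succeeds, the precision of $f^*$ has spectrum in $[1/\kappa,\kappa]$, and $\operatorname{dist}(f_0,f^*)\le\rho$. Outside a set of probability at most $\gamma/2$, every $x\in\mathcal I\setminus Z$ satisfies
$$e^{\rho^3}f_0(x)\ge\tau(x)\qquad\text{and}\qquad\operatorname{dist}(f_{u_x},f^*)\le\rho^{0.9}.$$

**Proof overview.** Moving a distance $\rho$ changes the log-likelihood on the scale $\rho^2$. Lemma 4.1 says that letting every point choose its own member of $K(\Gamma)$ costs much less than this.

For Lemma 4.2, we can insert $f^*$ into $K(\Gamma)$ by changing a $1/n$ fraction of $\Gamma$. Since $\Gamma$ is nearly optimal, the insertion helps few points. But if $f_{u_x}$ were far from $f^*$, their midpoint would fit $x$ much better than their average. This is compatible with near-optimality only if $f_{u_x}(x)$ is already far above the threshold.

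## 5 Analysis of the relaxation

We write $a\lesssim b$ if $a\le(\kappa p\,n^{1/p}\log\rho)^{O(1)}b$, where the exponent is absolute and does not depend on $C$. Since $p\ge C$ and $\rho\ge\rho_*$,
$$\kappa p\gamma^{-1/p}\le\rho^{1/C},\qquad\rho^{1/p}\le\rho^{1/C},\qquad\log\rho\le C\rho^{1/C}\le\rho^{2/C}.$$
We fix $C$ large enough that every hidden factor below is at most $\rho^{0.01}$. This also makes $\rho$ larger than any required absolute constant. Throughout, $K=K(\Gamma)$ with $\Gamma\in\mathcal Q$.

### 5.1 Widths

**Lemma 5.1.** Let $\xi$ be a standard Gaussian in $\mathcal U$. Let $y,y'$ be independent centered Gaussians with covariance at most $2\kappa I$, and let $c\in\mathbb R^d$. With suprema over $u=(V,b)$ and $u'=(V',b')$ in $K$:

1. $\mathbb E\sup|\langle\xi,u\rangle|\lesssim\rho$.
2. $\mathbb E\sup|y^\top Vy'|\lesssim\rho$.
3. $\mathbb E\sup|\langle y,b-Vc\rangle|\lesssim\rho+\sqrt\rho\,\|c\|$.
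4. $\mathbb E\sup|\langle Vy,V'y'\rangle|\lesssim\rho$.

*Proof.* Each supremum is a seminorm in $y$ and in $y'$ whenever it depends on them. Adding independent Gaussian noise can only increase its mean, so we may assume $y,y'$ are standard.

The polynomial $t^p-a^p-pa^{p-1}(t-a)$ is nonnegative and univariate, hence a sum of squares. This gives Jensen's inequality for pseudo-expectations. Thus, for every $z\in\mathcal U$ and $u\in K$,
$$\langle z,u\rangle^p\le\tilde{\mathbb E}\langle z,U\rangle^p\le n\langle\Gamma,z^{\otimes p}\rangle.$$
Taking $z=\xi$ and $z=L_y^\top y'$, and using (4.2), proves parts 1 and 2.

Part 1 bounds $\mathbb E\sup|\langle y,b\rangle|$, by conditioning on the vector part of $\xi$. Taking $z=L_y^\top c$ and using (4.3) gives
$$\mathbb E\sup\langle Vy,c\rangle^p\le n\langle\mathbb EL_y^{\otimes p}\Gamma,c^{\otimes p}\rangle\le n(4\kappa^2\rho p)^{p/2}\|c\|^p.$$
This proves part 3.

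For part 4, let $\tilde{\mathbb E},\tilde{\mathbb E}'$ witness $u,u'\in K$. Their product is nonnegative on squares of polynomials of degree at most $p/2$ in each of $U,U'$, because a Kronecker product of positive semidefinite matrices is positive semidefinite. Jensen's inequality therefore applies to bilinear forms:
$$\langle Vy,V'y'\rangle^p\le\big\langle L_y^{\otimes p}\tilde{\mathbb E}U^{\otimes p},\ L_{y'}^{\otimes p}\tilde{\mathbb E}'U'^{\otimes p}\big\rangle\le n^2\big\langle L_y^{\otimes p}\Gamma,L_{y'}^{\otimes p}\Gamma\big\rangle.$$
The last step holds because $L_y^{\otimes p}$ acts on matrices by congruence, which preserves the semidefinite order. By independence, the mean of the right side is $n^2\|\mathbb EL_y^{\otimes p}\Gamma\|_F^2$. Apply (4.3) and take $p$-th roots. ∎

### 5.2 The coding cost of the relaxation

*Proof of Lemma 4.1.* We partition $K$ into cells and bound the integral for each cell. Let $s=\rho^{3/4}$ and $\eta=1/(4\kappa^2)$.

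**The partition.** By Sudakov's inequality and Lemma 5.1(1), $K$ has an $s$-net of log-cardinality $\lesssim\rho^{1/2}$. By Lemma 5.1(3), for each $c$ with $\|c\|\le10\kappa^2\rho$, the set $\{b-Vc:u\in K\}$ has an $s$-net $\mathcal N_c$ of log-cardinality $\lesssim\rho^{3/2}$.

The mean $c_u$ is nonlinear in $u$, so we describe it by a rounded iteration. Set $c^{(0)}=0$ and
$$c^{(t+1)}=c^{(t)}+\frac{z_t-M_0c^{(t)}}{2\kappa},$$
where $z_t$ is a point of $\mathcal N_{c^{(t)}}$ nearest to $b-Vc^{(t)}$. Up to an error of norm $s/(2\kappa)$, each step multiplies $c^{(t)}-c_u$ by $I-M_u/(2\kappa)$. Hence
$$\|c^{(t)}-c_u\|\le(1-\eta)^t\|c_u\|+2\kappa s.$$
In particular, all iterates have norm at most $10\kappa^2\rho$. After $T=O(\kappa^2\log\rho)$ steps, the error is $\lesssim s$.

Put two parameters in the same cell if they have the same nearest point in the net of $K$ and the same $z_0,\dots,z_{T-1}$. The logarithm of the number of cells is $\lesssim\rho^{3/2}$. Any two Gaussians in a cell are at distance $\lesssim s$.

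**Typical points of a cell.** Fix a cell and a member $\theta$ of it. Let $x\sim f_\theta$ and $y=x-c_\theta$. For $u$ in the cell, put
$$F=M_u-M_\theta,\qquad a=M_u(c_u-c_\theta)=(b_u-V_uc_\theta)-(b_\theta-V_\theta c_\theta).$$
Then $\|F\|_F,\|a\|\lesssim s$, and
$$h_u(y):=\log\frac{f_u(x)}{f_\theta(x)}=-\tfrac12\big(y^\top Fy-\mathbb E\,y^\top Fy\big)+\langle a,y\rangle-\mathrm{KL}(f_\theta\|f_u).$$
Decoupling (Appendix C) and parts 2 and 3 of Lemma 5.1 give $\mathbb E\sup_u(h_u)_+\lesssim\rho^{3/2}$. Decoupling for the matrices $F^2$, together with part 4, gives
$$\mathbb E\sup_u\|Fy\|^2\le2\kappa\sup_u\|F\|_F^2+2\,\mathbb E\sup_u|\langle Fy,Fy'\rangle|\lesssim\rho^{3/2}.$$
Since $\nabla h_u=a-Fy$, Markov's inequality yields a number $H\lesssim\rho^{3/2}$ and a closed set $\Omega$ of probability at least $1/2$ on which
$$h_u\le H,\qquad\|M_\theta^{-1/2}\nabla h_u\|^2\le H\qquad\text{for every }u\text{ in the cell}.$$

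**All points.** The Hessian of $h_u$ is $M_\theta-M_u\preceq(1-\eta)M_\theta$. Let $t$ be the distance from $y$ to $\Omega$ in the norm $\|M_\theta^{1/2}\cdot\|$. Expanding around a nearest point of $\Omega$ gives
$$\sup_uh_u(y)\le H+\sqrt H\,t+(1-\eta)\frac{t^2}2\le H+\frac H\eta+\Big(1-\frac\eta2\Big)\frac{t^2}2.$$
By Gaussian isoperimetry, $t^2/2$ is stochastically dominated by a standard exponential variable. Therefore
$$\int\sup_{u\in\text{cell}}f_u=\mathbb E\,e^{\sup_uh_u}\le\frac2\eta\,e^{H+H/\eta}.$$
Summing over cells gives $\log\int\sup_Kf_u\lesssim\rho^{3/2}$, which proves the first claim. The second follows because $\tau\le e^{-B}\sup_Kf_u$ on $Z$. ∎

### 5.3 Uncovered points locate the Gaussian

*Proof of Lemma 4.2.* Write $f^*=f_v$, where $v=(M^*-M_0,M^*c^*)$ and $|v|\le\kappa\rho$. Let $\alpha=1/(2\kappa^2)$ and $w=(1+\alpha)v$. Since $\|M^*-M_0\|_{\rm op}\le\kappa$, we have $w\in\Theta$. Let $K^+=\operatorname{conv}(K\cup\{w\})$, which contains $v$.

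**Inserting $w$ helps few points.** Consider
$$\Gamma'=(1-1/n)\Gamma+w^{\otimes p}/n\in\mathcal Q.$$
The convex set $K(\Gamma')$ contains $0$ and $w$. It also contains $(1-1/n)K$, as one sees by mixing a witnessing pseudo-expectation with the point mass at $0$. Hence it contains $(1-1/n)K^+$.

Concavity of $\ell_x$ gives $\Phi_x(K(\Gamma'))\ge\Phi_x(K^+)-2/n$. By near-optimality of $\Gamma$,
$$\mathbb E[\Phi_x(K^+)-\Phi_x(K)]\le3/n.$$
The integrand is nonnegative. It is therefore at most $1/\rho$ outside a set of probability $3\rho/n=\gamma/2$.

Fix $x\in\mathcal I\setminus Z$ outside that set. Since $\ell_x(u_x)<B\le\rho^2$, we have $\Phi_x(K)\le1$. So neither gain is truncated at $2$, and
$$\max_{K^+}\ell_x\le\ell_x(u_x)+\Delta_x/\rho\le B+\Delta_x/\rho.\tag{5.1}$$

**The base nearly reaches the threshold.** Expand (4.1) around $v$ and use $\ell_x(v)\ge0$:
$$\ell_x(w)+\alpha\ell_x(0)\ge-\mathrm{KL}(f_v\|f_w)-\alpha\,\mathrm{KL}(f_v\|f_0).$$
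Both divergences are $\lesssim\rho^2$ by (2.2). Bound $\ell_x(w)$ by (5.1). Since $1/\rho\le\alpha/2$, rearranging gives $\Delta_x\lesssim\rho^2$. In particular $\ell_x(0)\ge-\rho^3$, which is the first claim. Also $\Delta_x/\rho\le B$.

**The fitted Gaussian is close.** Since $v\in K^+$, (5.1) gives $\ell_x(u_x)\ge-B$. It also gives $\ell_x(z)\le2B$ for the midpoint $z=(u_x+v)/2$. Expanding (4.1) around $z$,
$$\mathrm{KL}(f_z\|f_{u_x})+\mathrm{KL}(f_z\|f_v)=2\ell_x(z)-\ell_x(u_x)-\ell_x(v)\le5B.$$
By (2.2) and the triangle inequality, $\operatorname{dist}(f_{u_x},f^*)\lesssim\rho^{0.85}$. This proves the second claim. ∎

### 5.4 Proof of Theorem 3.2

Define radii by $\rho_J=\rho_*$ and $\rho_{j+1}=\rho_j^{0.9}$, where $J\ge0$ is the least integer for which $\rho_0\ge3N$.

> **Algorithm 3: cover or locate**
>
> 1. Choose a random power of two $\sigma\in[1/(2R),2R]$. Rescale space by $1/\sigma$, transforming $\tau$ as a density.
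> 2. Draw $x_0\sim\mathcal D$. The first base has mean $x_0$ and identity precision.
> 3. For $j=0,\dots,J$, run Algorithm 2 with radius $\rho_j$, obtaining $Z_j$. If $j<J$, draw a fresh $x\sim\mathcal D$. The next base is $f_{u_x}$, with its mean kept and its precision eigenvalues clipped to $[1/\kappa,\kappa]$.
> 4. Return $Z=\bigcup_jZ_j$ and the last base $\hat f$, in the original coordinates.

*Proof of Theorem 3.2.* Consecutive radii differ by at least $1$. By Lemma 4.1, we always have
$$\int_Z\tau\le\sum_je^{-\rho_j}\le2e^{-\rho_*}\le\gamma.$$
All radii are at most $\max(\rho_*,(3N)^{10/9})$, so the running time is as stated.

If $\mathcal D(\mathcal I)\le\gamma$, then (a) holds. Assume otherwise. With probability $\Omega(1/\log R)$, the number $\sigma^2$ is within a factor $2$ of the geometric mean of the extreme covariance eigenvalues of $f^*$. The rescaled precision $M^*$ then has spectrum in $[1/\kappa,\kappa]$.

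With probability at least $\gamma$, we have $x_0\in\mathcal I$. In that case (2.1) and $\tau\ge e^{-N}q_0$ give $(x_0-c^*)^\top M^*(x_0-c^*)\le8N$. The first base is then within distance $\sqrt{8\kappa N+\kappa^2d}\le3N$ of $f^*$.

Suppose the base in round $j$ is within distance $\rho_j$, and that Step 1 of Algorithm 2 succeeds. The latter has probability at least $1/2$. There are three cases.

- If $\mathcal D(\mathcal I\setminus Z_j)\le\gamma$, then (a) holds.
- Otherwise, if $j<J$, Lemma 4.2 shows that the fresh point gives $\operatorname{dist}(f_{u_x},f^*)\le\rho_{j+1}$ with probability at least $\gamma/2$. Clipping is a Frobenius projection onto a convex set containing $M^*$, so it does not increase the distance.
- Otherwise $j=J$, and Lemma 4.2 gives the probability bound in (b). Standardizing $\hat f$ multiplies parameter distances by at most $\kappa$ and leaves $f^*$ with precision at least $\kappa^{-2}I$. Thus $f^*$ is $\Lambda$-close to $\hat f$.

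The success probability is $\Omega(\gamma/\log R)\,(\gamma/4)^J$. Finally, $4/\gamma\le\rho_j^p$ for all $j$. If $J\ge1$, then $\rho_0\le(3N)^{10/9}$ and
$$(4/\gamma)^J\le\prod_{j<J}\rho_j^p\le\rho_0^{10p}\le N^{O(p)}.\qquad∎$$

## 6 Conclusions

We have shown that an improper learner can match the likelihood of the best well-conditioned Gaussian mixture on any distribution. Polynomial time gives excess loss that is an arbitrarily small power of $k$, and quasi-polynomial time gives arbitrarily small excess loss. Both regimes are qualitatively optimal with respect to the statistical query lower bound.

Our exponents are large and unoptimized. The output can be evaluated efficiently, but we do not give a way to sample from it. The sharp dependence on $\kappa$, and a lower bound beyond statistical queries, remain open.

## References

- [ABI86] N. Alon, L. Babai, A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms*, 1986.
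- [AK05] S. Arora, R. Kannan. Learning mixtures of separated nonspherical Gaussians. *Ann. Appl. Probab.*, 2005.
- [BBB16] J. Blömer, S. Brauer, K. Bujna. Hard-clustering with Gaussian mixture models. Preprint, 2016.
- [BDJ+22] A. Bakshi, I. Diakonikolas, H. Jia, D. Kane, P. Kothari, S. Vempala. Robustly learning mixtures of $k$ arbitrary Gaussians. STOC 2022.
- [BM16] B. Barak, A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. COLT 2016.
- [BS10] M. Belkin, K. Sinha. Polynomial learning of distribution families. FOCS 2010.
- [CKS24] S. Chen, V. Kontonis, K. Shah. Learning general Gaussian mixtures with efficient score matching. Preprint, 2024.
- [DD26] Do Ngoc Tuan, Dao Quang Hiep. Optimal recovery from moments and polynomial-time density estimation for Gaussian location mixtures. arXiv:2611.36890.
- [DKN10] I. Diakonikolas, D. Kane, J. Nelson. Bounded independence fools degree-2 threshold functions. FOCS 2010.
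- [DKRS24] I. Diakonikolas, D. Kane, L. Ren, Y. Sun. SQ lower bounds for non-Gaussian component analysis with weaker assumptions. arXiv:2403.04744.
- [DKS18] I. Diakonikolas, D. Kane, A. Stewart. List-decodable robust mean estimation and learning mixtures of spherical Gaussians. STOC 2018.
- [Eld18] R. Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *GAFA*, 2018.
- [GSSV25a] C. Gao, L. Shan, V. Srinivas, A. Vijayaraghavan. Computing high-dimensional confidence sets for arbitrary distributions. arXiv:2504.02723.
- [GSSV25b] C. Gao, L. Shan, V. Srinivas, A. Vijayaraghavan. Learning confidence ellipsoids and applications to robust subspace recovery. arXiv:2512.16875.
- [HL18] S. Hopkins, J. Li. Mixture models, robustness, and sum of squares proofs. STOC 2018.
- [HM16] E. Hazan, T. Ma. A non-generative framework and convex relaxations for unsupervised learning. NIPS 2016.
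- [KSS18] P. Kothari, J. Steinhardt, D. Steurer. Robust moment estimation and improved clustering via sum of squares. STOC 2018.
- [LB99] J. Li, A. Barron. Mixture density estimation. NIPS 1999.
- [LFKF18] M. Lucic, M. Faulkner, A. Krause, D. Feldman. Training Gaussian mixture models at scale via coresets. *JMLR*, 2018.
- [Lin83] B. Lindsay. The geometry of mixture likelihoods: a general theory. *Ann. Statist.*, 1983.
- [LT91] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- [Mou23] J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. Preprint, 2023.
- [MV10] A. Moitra, G. Valiant. Settling the polynomial learnability of mixtures of Gaussians. FOCS 2010.
- [Sht87] Y. Shtarkov. Universal sequential coding of single messages. *Problems Inform. Transmission*, 1987.
- [SKLV18] V. Sharan, S. Kakade, P. Liang, G. Valiant. Prediction with a short memory. STOC 2018.
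- [SV14] S. Sachdeva, N. Vishnoi. Faster algorithms via approximation theory. *Found. Trends Theor. Comput. Sci.*, 2014.
- [TD18] C. Tosh, S. Dasgupta. Maximum likelihood estimation for mixtures of spherical Gaussians is NP-hard. *JMLR*, 2018.

## A Proof of Lemma 3.3

*Proof.* Take $\hat f$ to be standard; all expectations are under $\hat f$. Let $\delta=e^{-\Lambda}$ and $H=\log(f^*/\hat f)$, a quadratic with Hessian $I-M$.

As in [DKN10], we treat large eigenvalues separately. Let $M_1$ be the part of $M-I$ on eigenvalues exceeding $1/2$, so $\operatorname{tr}M_1\le2\Lambda^2$. Write
$$H=W-Y,\qquad Y=\tfrac12x^\top M_1x\ge0.$$
The Hessian of $W$ has operator norm at most $1-1/\Lambda$ and Frobenius norm at most $\Lambda$. Its linear coefficient $Mc$ and its mean $\mathbb EY-\mathrm{KL}(\hat f\|f^*)$ have size $\mathrm{poly}(\Lambda)$. The Hessians of $\pm(1+1/\Lambda)W$ are thus at most $(1-\Lambda^{-2})I$. The Gaussian integral formula and hypercontractivity give a number $\beta=\mathrm{poly}(\Lambda)\ge1$ such that
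$$\mathbb Ee^{(1+1/\Lambda)|W|}\le e^\beta,\qquad\|W\|_t,\|Y\|_t\le\beta t\quad\text{for all }t\ge1.$$

Set $s=2+2\Lambda$, $j=\lceil s(\beta+3\Lambda)\rceil$ and $L=4\beta j$. Define
$$P_0=(W/L)^{2j}+(Y/L)^{2j},\qquad G=\{|W|\le L,\ Y\le L\}.$$
Then $P_0\ge1$ off $G$, and $\Pr[G^c]\le\mathbb EP_0\le2\cdot4^{-j}\le e^{-j}$.

Let $T$ be a Taylor polynomial of $e^{w/2}$ of degree $O(L)$, with error at most $\delta/4$ on $[-L,L]$. It satisfies $|T(w)|\le e^{|w|/2}$ everywhere.

For $L'\ge L$, Appendix C provides a polynomial $S$ of degree at most $D=O(\sqrt{LL'})$ that is within $\delta e^{-L/2}/2$ of $e^{-y/2}$ on $[0,L']$. By the Chebyshev bound, $|S(y)|\le2+2(4y/L')^D$ for all $y\ge0$. Choose $L'=\mathrm{poly}(\Lambda)$ so that $L'\ge8\beta sD$. Then
$$\|S(Y)\|_{2s}\le2+2\big(4\|Y\|_{2sD}/L'\big)^D\le4.$$

Let $\varphi=T(W)S(Y)$. On $G$ we have $|\varphi-e^{H/2}|\le\delta$. Since $\mathbb Ee^H=1$, this gives $\mathbb E\varphi^2\mathbf 1_G\le(1+\delta)^2$. Hölder's inequality with exponents $1+1/\Lambda$, $s$, $s$ gives
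$$\mathbb E\varphi^2\mathbf 1_{G^c}\le e^\beta\cdot16\cdot e^{-j/s}\le\delta.$$

Finally, set
$$P=(1+\delta)\varphi^2+2\delta+e^{2\Lambda}P_0.$$
This is a sum of squares of degree $\mathrm{poly}(\Lambda)$. On $G$ it is at least $(|\varphi|+\delta)^2\ge e^H$, and off $G$ it is at least $e^{2\Lambda}$. Its mean is at most $(1+\delta)((1+\delta)^2+\delta)+3\delta\le1+8\delta$. ∎

## B Proof of Theorem 2.4

Let $\phi$ be the standard Gaussian density on $\mathbb R^d$. We use the following case of the main theorem of [DKRS24].

> Fix $t,r$ and a distribution $\nu$ on $\mathbb R^t$ whose moments of degree at most $2r$ are standard Gaussian. For a uniformly random isometry $O:\mathbb R^t\to\mathbb R^d$, let $\mathcal D_O$ be $\nu$ on the image of $O$ and an independent standard Gaussian on its orthogonal complement. Distinguishing $\mathcal D_O$ from $\phi$ with probability $2/3$ requires $2^{d^{\Omega(1)}}$ statistical queries or tolerance $O_{t,r}(d^{-r/8})$.

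We build $\nu$ from a linear code. Codes are used similarly for sequence prediction in [SKLV18].

*Proof of Theorem 2.4.* Let $t+1$ be the largest power of two with $(t+1)^r\le k$, so $t\ge k^{1/r}/2-1$. Dual BCH codes give a set of at most $(t+1)^r$ vectors in $\{\pm1\}^t$ whose uniform distribution is $2r$-wise uniform [ABI86].

Draw $z$ from this set. Let $\nu$ be the law of $(z_i|g_i|)_{i\le t}$, where the $g_i$ are independent standard Gaussians. Then $\nu$ matches the required moments, and $\mathcal D_O$ has density at most $2^t\phi$.

Let $f$ be the uniform mixture of identity-covariance Gaussians with means $\sqrt{2/\pi}\,Oz$. Keeping only the component of the realized $z$ gives
$$\mathbb E_{\mathcal D_O}\log(f/\phi)\ge\frac{2t}\pi-\frac t\pi-\log k\ge\frac{k^{1/r}}7-\log k-1.$$
A successful learner therefore outputs $q$ with $\mathbb E_{\mathcal D_O}\log(q/\phi)\ge3$.

Put $h=\min\{t,(\log(q/\phi))_+\}$. Every subdensity satisfies $\Pr_\phi[\log(q/\phi)>a]\le e^{-a}$. Hence $\mathbb E_\phi h\le1$, while after successful learning under $\mathcal D_O$,
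$$\mathbb E_{\mathcal D_O}h\ge3-2^te^{-t}\ge2.$$
One further query, of $h/t$ with tolerance $1/(3t)$, distinguishes the two cases. ∎

## C Toolbox

**Lemma C.1.** Let $\mathcal K\subset\mathbb R^D$ be compact and convex, with diameter at most $S$, and containing a ball of radius $1/S$ about a known point $\Gamma_0$. Let $\Psi_x:\mathcal K\to[0,m]$ be concave for every $x$, and let $0<\delta\le m$. With $\mathrm{poly}(D,m/\delta,\log S)$ samples and one empirical concave maximization, one finds a point of $\mathcal K$ that, with probability at least $1/2$, maximizes $\mathbb E\Psi_x$ to within $\delta$.

*Proof.* Maximize over $(1-\lambda)\mathcal K+\lambda\Gamma_0$, where $\lambda=\delta/(2m)$. By concavity this restriction loses at most $\delta/2$. Every point of the smaller set is the center of a ball of radius $\lambda/S$ in $\mathcal K$, so each $\Psi_x$ is $(mS/\lambda)$-Lipschitz there. Hoeffding's inequality on a net gives uniform error at most $\delta/4$. ∎

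In both applications, $\Gamma_0$ is a small multiple of the identity and $\log S$ is within the stated time bound.

We also use the following standard facts.

- **Sudakov's inequality [LT91].** A set of Gaussian width $w$ has an $s$-net of log-cardinality $O(w^2/s^2)$.
- **Gaussian isoperimetry [LT91].** A standard Gaussian is at distance more than $t$ from a set of measure at least $1/2$ with probability at most $e^{-t^2/2}$.
- **Decoupling.** For independent, identically distributed centered Gaussians $y,y'$ and any family of symmetric matrices,
$$\mathbb E\sup_F|y^\top Fy-\mathbb E\,y^\top Fy|\le\mathbb E\sup_F|(y+y')^\top F(y-y')|=2\,\mathbb E\sup_F|y^\top Fy'|.$$
The inequality is Jensen's, and the equality is rotation invariance.
- **Approximating the exponential [SV14].** For $0<\delta\le1/2$, there is a polynomial within $\delta$ of $e^{-y}$ on $[0,L]$ whose degree is $O\big(\sqrt{\max(L,\log(1/\delta))\log(1/\delta)}\big)$.
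- **Chebyshev bound.** A polynomial of degree at most $D$ that is bounded by $1$ in absolute value on $[0,L]$ is bounded by $(4y/L)^D$ at every $y\ge L$.
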